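# Tight lower bounds for solving influence diagrams without division

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence diagrams can be solved with divisions, as in the architectures based on potentials, or with sums, products and maximizations alone, as in Multi-operator Cluster DAGs. In this paper, we ask how many comparisons *any* architecture of the second kind must make. For every diagram with one utility function, the answer is $\Theta(d^{\kappa})$, where $d$ is the domain size and $\kappa$ is read off the graph in polynomial time. For several utility functions, we give a lower bound which is tight for partially observable and for weakly coupled Markov decision processes. These bounds need no complexity assumption, and they hold even if subtraction and all other smooth operations are free. We also show that division escapes them, with exponential savings on a basic diagnosis problem.

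## 1 INTRODUCTION

The classical local computation schemes for influence diagrams [Shenoy, 1992; Jensen *et al.*, 1994] divide by probabilities in order to maintain conditional expected utilities. Pralet, Schiex and Verfaillie [2006] showed that this can be avoided. Their Multi-operator Cluster DAGs (MCDAGs) use only $+$, $\times$ and $\max$, and algebraic rewriting makes them at least as narrow as strong junction trees, sometimes much narrower. Two questions are left open by this work. How much more could be gained from further algebraic identities? And is anything lost by giving up division?

In this paper, we bound the number of comparisons made by all division-free architectures at once, whatever identities they exploit. The bound is attained on every diagram with a single utility function, with any number of decisions. For instance, on a partially observable Markov decision process (POMDP) of fixed horizon, no division-free architecture saves more than a constant factor of the comparisons of the full decision tree.

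We first define the model (Section 2). The bounds are then established (Section 3) and division is shown to break them (Section 4). Last, we discuss earlier work (Section 5) and the limits of the results (Section 6). All proofs are in the appendix.

## 2 MOTIVATIONS

**Notations and definitions** An *influence diagram* $G$ is a directed acyclic graph on a set $C$ of chance variables, decisions $D_1,\dots,D_q$, and utility nodes, which are leaves. An *instance* specifies finite domains, a conditional probability table $P_y$ for each $y\in C$, and a real function $U_u$ of the parents $pa(u)$ of each utility node $u$.

The set $C$ is partitioned into $I_0,\dots,I_q$, where $I_{k-1}$ is observed just before $D_k$ and $I_q$ is never observed. We put $K_0=\emptyset$ and $K_k=K_{k-1}\cup I_{k-1}\cup\{D_k\}$. We assume no-forgetting, that is, $pa(D_k)=K_k-\{D_k\}$, and we assume that some decision is an ancestor of a utility node. The maximal expected utility is

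$$\mathrm{MEU}=\sum_{I_0}\max_{D_1}\cdots\sum_{I_{q-1}}\max_{D_q}\sum_{I_q}\Big(\prod_{y\in C}P_y\Big)\Big(\sum_u U_u\Big).\tag{1}$$

From now on, paths and ancestors refer to the graph obtained by deleting the utility nodes and the arcs into decisions. The set $An(T)$ consists of $T$ and its ancestors. We write $[e]=\{1,\dots,e\}$ and $t^+=\max(t,0)$.

### 2.1 DIVISION-FREE ARCHITECTURES

**Definition 1.** *A* division-free circuit *is a finite acyclic circuit over the reals in which each gate is either a binary $\max$ or an arbitrary $C^\infty$ function $\mathbb R^r\to\mathbb R$. We denote by $\mu(G,d)$ the least number of $\max$ gates in such a circuit which, given the table entries, returns the MEU of every instance of $G$ whose domains have size $d$.*

Message passing on an MCDAG is a division-free circuit, and so is a decision circuit built from sums, products and maxima [Bhattacharjya and Shachter, 2007]. The definition allows much more. Depth and real constants are unrestricted, and subtraction, exponentials, softmax and polynomials of any size cost nothing. Division and data-dependent branching are excluded. When we do allow division, we adopt the convention $0/0=0$ used with potentials.

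### 2.2 SHARING COMPARISONS

Consider $\sum_{i,j\in[e]}\max(a_ia'_j,\,b_ib'_j)$, with positive entries. Variable elimination makes $e^2$ comparisons. These are far from independent, since sorting the $2e$ ratios $a_i/b_i$ and $b'_j/a'_j$ settles all of them. Such sharing is possible on every diagram, as a consequence of a theorem of Grigoriev [2000].

**Proposition 1.** *Fix $G$, and let $N$ be the number of table entries for domain size $d\ge2$. The MEU is computed by a circuit with polynomial gates and $O(N\log d)$ max and division gates.*

Hence, counting strategies or regions of the input space cannot explain a cost much above the input size. A lower bound must use the absence of division.

## 3 COUNTING COMPARISONS

### 3.1 TWO PARAMETERS OF A DIAGRAM

**Definition 2.** *A walk $v_0,\dots,v_r$, which may repeat vertices and follow arcs in either direction, is* $k$-active *if $v_0\in K_k$, $v_r\notin K_k$, and each inner position lies in $K_k$ exactly when it is a collider ($\to v_i\leftarrow$). For a set of variables $T$, let $\partial_kT$ be the set of starting points of $k$-active walks ending in $T$, and let $T^{(k)}=(T\cap K_k)\cup\partial_kT$.*

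Informally, the expectation of a function of $T$ given $K_k$ depends only on $T^{(k)}$. We now follow the scopes that arise in backward induction, keeping utilities apart until a decision forces them together.

**Definition 3.** *Start with one* term *of scope $pa(u)$ for each utility node $u$. At stage $k=q,\dots,1$, a term of scope $T$ is* active *if $D_k\in An(T)$. Let $S_k$ be the union of the sets $T^{(k)}$ over the active terms. These terms, if any, are merged into one term of scope $S_k-\{D_k\}$.*

*Each $u$ also has a* core *$R$, initially $pa(u)$. When the term containing $u$ is active at stage $k$ and has scope $T$, put*
$$R_k(u)=(R\cap K_k)\cup\partial_kT,$$
*and replace $R$ by $R_k(u)-\{D_k\}$. Finally, let*
$$\kappa(G)=\max_k|S_k|,\qquad \lambda(G)=\max_{k,u}|R_k(u)|.$$

Both parameters are computed by reachability tests. Three facts follow by induction on the stages. A core is contained in the scope of its term. An active term has $D_k\in T^{(k)}$. At stage $k$, no term has a decision later than $D_k$ in $An(T\cup K_k)$.

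**Examples** If there is one utility node, its core is always the whole scope, so $\lambda=\kappa$. The equality also holds for standard models with many utilities.

- A POMDP has hidden states $H_t$, observations $O_t$, arcs $H_t\to O_t$ and $H_t,D_t\to H_{t+1}$, and rewards on $\{H_t,D_t\}$, for $t\le q$. The last reward $u$ has $R_q(u)=K_q$, so $\lambda=\kappa=2q$.
- A weakly coupled process has $n$ fully observed chains, with arcs $X_i^t,D_t\to X_i^{t+1}$ and rewards on each $\{X_i^t,D_t\}$. Let $q\ge2$. Stage $q$ creates a term of scope $T=\{X_1^q,\dots,X_n^q\}$, and $\partial_{q-1}T=\{X_1^{q-1},\dots,X_n^{q-1},D_{q-1}\}$. Thus $\lambda=\kappa=n+1$.

The upper bound comes from passing unnormalized messages, in the manner of MCDAGs.

**Proposition 2.** *The MEU is computed by a circuit over $\{+,\times,\max\}$ with at most $q\,d^{\kappa(G)}$ max gates.*

### 3.2 TIES THAT CANNOT SHARE A COMPARISON

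Let $n,e\ge1$, and consider parameters $\theta=(a_{ij},b_{ij})_{i\in[n],j\in[e]}$. For $s\in[e]^n$, put
$$a^s=\prod_i a_{is_i},\qquad b^s=\prod_i b_{is_i},\qquad g_s=a^s-b^s.$$
All the $g_s$ vanish on the cone
$$X=\Big\{\theta:\ b_{ij}>0,\ a_{ij}=r_ib_{ij}\text{ for some }r\text{ with }\prod_ir_i=1\text{ and all }|r_i-1|<\tfrac1{2n}\Big\}.$$
A polynomial $f$ is a *piece* of a function $F$ at $p$ if $F=f$ on an open set whose closure contains $p$.

**Proposition 3.** *Let a division-free circuit compute $F(\theta)$. Let $\mathcal F$ be a finite set of polynomials which are pieces of $F$ at every point of $X$ close enough to the origin. If every $g_s$ is a linear combination of differences of members of $\mathcal F$, then the circuit has at least $e^n$ max gates.*

The idea is that, around a point of $X$, the circuit can change piece only through the gates that are tied at this point. One function per tied gate therefore generates an ideal containing all the differences. Although $X$ has small codimension, the $g_s$ are independent generators of its ideal at the origin, so $e^n$ functions are needed.

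**Example** Let $p\in X$ and $\varepsilon>0$. Multiplying all the $a_{ij}$ by $\exp(-\varepsilon)$ makes every $g_s$ negative. Multiplying $a_{ij}$ by $\exp(\varepsilon)$ if $j=s_i$, and by $\exp(-n\varepsilon)$ otherwise, makes $g_s$ positive and all the others negative. Proposition 3 thus applies whenever, for some constant $c>0$ and on an open set containing the points of $X$ near the origin,

$$F=0\text{ where all }g_s<0,\qquad F=c\,g_s\text{ where only }g_s\text{ is positive.}\tag{2}$$

### 3.3 EMBEDDING THE TIES IN A DIAGRAM

It would be easy to satisfy (2) if we could place a utility function directly on $R_k(u)$. But these variables may be far from the actual utility nodes, and may matter only through what later decisions learn. We show that the later decisions can be made to simulate such a utility function.

**Definition 4.** *A* family *consists of domains, of probability tables for $G$, and of a list of utility functions with arbitrary scopes. All entries are polynomials in $\theta$, and the tables are valid for $\theta\in(0,1)^{2ne}$. The family* stops at $k$ *if $D_{k+1},\dots,D_q$ have one-element domains.*

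*An* $(m,R)$-form *on $T$ is a function $\Lambda(\phi_1(x_1),\dots,\phi_{m'}(x_{m'}))$, where $m'\le m$ and:*

- *the $x_i$ belong to $T$, with repetitions allowed;*
- *$\Lambda$ is affine in each argument and does not depend on $\theta$;*
- *each value of $\phi_i$ is a polynomial in $\theta$ that stays in $[0,1]$;*
- *if $x_i\notin R$, then $\phi_i$ is a fixed function with values in $\{0,1\}$.*

We will enlarge variables by giving them new components, which the existing tables and utilities ignore. In a family stopping at $k$, a replacement of an $(m,R)$-form is called *harmless* if the MEU is preserved for all $\theta$, the family still stops at $k$, and domain sizes grow by a factor bounded in terms of $G$ and $m$ only.

**Proposition 4.** *Let $T_0,\dots,T_j$ be the scopes of the terms active at stage $k$, and let $R\subseteq T_0^{(k)}$. An $(m,R)$-form on $S_k$ can be harmlessly replaced by a $(3m,R)$-form on $T_0^{(k)}$ and $(3m,\emptyset)$-forms on $T_1^{(k)},\dots,T_j^{(k)}$.*

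**Proposition 5.** *Let $T$ be the scope of a term active at stage $k$. An $(m,R)$-form on $T^{(k)}$ can be harmlessly replaced by a $(6m,R-\partial_kT)$-form on $T$.*

Together, these two propositions undo one stage of Definition 3. Iterating them gives the main result.

**Theorem 1.** *For every influence diagram $G$ there is a constant $c_G$ such that, for all $d\ge c_G$,*
$$\lfloor d/c_G\rfloor^{\lambda(G)}\ \le\ \mu(G,d)\ \le\ q\,d^{\kappa(G)}.$$
*In particular, $\mu(G,d)=\Theta(d^{\kappa(G)})$ for every diagram with one utility node.*

The examples of Section 3.1 need $\Theta(d^{2q})$ and $\Theta(d^{n+1})$ comparisons respectively, whereas their instances have only $O(d^3)$ entries.

## 4 WHAT DIVISION BUYS

By Proposition 1, division brings both of these counts down to $O(d^3\log d)$, but possibly with a huge amount of arithmetic. We now show that division also reduces the *total* number of operations.

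The *diagnosis problem* has a hidden binary variable $H$ and $n$ tests $O_1,\dots,O_n$, each with parent $H$ and $d$ outcomes. A binary decision $D$ is made after seeing all the tests, and the utility is $U(H,D)$.

**Theorem 2.** *Let $n\ge2$ and $d\ge3$.*

*(a) Every division-free circuit solving the diagnosis problem has at least $(d-1)^n$ max gates, and $d^n$ suffice.*

*(b) The problem is solved by a circuit over $\{+,-,\times,\div,\max\}$ with $O(d^{\lceil n/2\rceil}n^2\log^2d)$ gates in total.*

*(c) For $d=3$, there is a set of instances on which $O(n)$ such gates suffice, with all divisors strictly positive, while every division-free circuit correct on this set has at least $2^n$ max gates.*

As $d-1>\sqrt d$, parts (a) and (b) give an exponential gap with unrestricted tables. Part (b) uses $0/0=0$ to imitate branching. Part (c), in which each test outweighs all the previous ones, shows that ordinary division is already enough for an exponential gap.

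## 5 COMPARISON WITH EXISTING RESULTS

The results can be compared with earlier work on four points.

- **Lower bounds.** The published bounds that we know of for graphical models are of two kinds. Some depend on complexity assumptions [Park and Darwiche, 2004; Kwisthout *et al.*, 2010]. Others concern monotone circuits, in the line of [Jerrum and Snir, 1982]; see also [Hertrich and Stargalla, 2026]. Theorem 1 is unconditional, tolerates arbitrary cancellations, and applies to each graph separately.

- **The power of division.** Division can be exponentially useful when subtraction is forbidden [Fomin *et al.*, 2016]. When subtraction is allowed, it can be removed at polynomial cost from circuits computing polynomials of polynomial degree [Strassen, 1973]. Theorem 2 shows that this removal does not extend to influence diagrams. The algorithm in part (b) is a circuit version of the method of Horowitz and Sahni [1974]. A similar square-root saving for naive Bayes classifiers appears in [Chan and Darwiche, 2003].

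- **Algebraic tools.** Controlling differences of pieces by an ideal is the idea behind the separating ideals of Madden [1989]. Scaling to the origin and choosing a generic point of a cone are used by Lai *et al.* [2026] to show that a certain piecewise polynomial has no max-min expression at all. Our functions do have such expressions, and we count generators to bound their size. The binomials $g_s$ are of Lawrence type [Sturmfels, 1996].

- **Graphical tools.** The sets $S_k$ follow the usual analysis of required information [Nielsen and Jensen, 1999; Lauritzen and Nilsson, 2001; Lee *et al.*, 2021], and Proposition 2 is a division-free form of it. Masking values along an active walk, and letting the utility check a claim made by a decision, are ideas from the completeness proof of van Merwijk *et al.* [2022]. Propositions 4 and 5 adapt them to reproduce an entire value function with constant overhead.

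## 6 POSSIBLE EXTENSIONS

Theorem 1 does not determine $\mu$ when $\lambda<\kappa$. The upper bound can then be loose, because $\kappa$ ignores the reordering of consecutive decisions which MCDAGs exploit.

There is also an obstacle on the side of lower bounds. Take $n$ binary decisions, no chance variable, and a utility on each pair, so that $\lambda=2$. By [VEF, 2026], polynomial-time linear optimization over a family of integral polytopes yields exact $(\max,+,-)$ circuits of polynomial size. A bound superpolynomial in $n$ for these diagrams would therefore prove $\mathrm P\ne\mathrm{NP}$.

Our bounds concern exact values, on tables whose probabilities may be arbitrarily small. They say nothing about approximate resolution, or about the number of sums and products needed between comparisons.

## 7 CONCLUSION

Algebraic rewriting of influence diagrams has a limit which can be read from the graph. With one utility function, backward elimination on the required variables makes the fewest comparisons of all division-free architectures, up to a factor depending only on the diagram. Division is not needed to solve influence diagrams, but doing without it can have an exponential cost.

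## APPENDIX: PROOFS

### A.1 PROOF OF PROPOSITION 1

We use two known facts. First, $s$ real polynomials of degree at most $\delta$ in $N$ variables realize at most $(2s\delta)^{O(N)}$ sign vectors [Pollack and Roy, 1993]. Second, if they realize $M$ sign vectors, then the sign vector of any point is determined by a tree of depth $O(\log M)$ whose nodes test signs of polynomials [Grigoriev, 2000].

Once rules for $D_{k+1},\dots,D_q$ are fixed, an optimal rule for $D_k$ is determined by the signs of $d^{O(1)}$ polynomials of degree $O(1)$. Chaining the trees of the $q$ stages gives a tree of depth $O(N\log d)$, at each leaf of which the MEU is a polynomial.

The sign of $t$ is given by the two bits $t^+/t^+$ and $(-t)^+/(-t)^+$. The next quantity to test, and finally the output, are polynomials in the inputs and the previous bits. ∎

### A.2 PROOF OF PROPOSITION 2

By continuity, we may assume that all probabilities are positive.

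**Values of terms.** Attach a function $V$ to each term. It is $U_u$ for an initial term, and $\max_{D_k}\sum E[V'\mid K_k]$ for the term created at stage $k$, where $V'$ ranges over the functions of the active terms. The claim below shows inductively that $V$ depends only on the scope of its term. The conditional expectation of an inactive term does not depend on $D_k$. By backward induction, the MEU is therefore the sum of $E[V]$ over the final terms.

**Blocks.** Call two functions *$k$-linked* if they share a variable outside $K_k$. A *$k$-block* is a connected component, for this relation, of the tables $P_y$ with $y\in C\cap An(K_k)$. Its *boundary* is the set of its variables in $K_k$. Its *weight* is the product of its tables, summed over its other variables.

The probability $\Pr(K_k)$ of the observations, given the actions, is the product of all these weights. Let $Z_k[S]$ be the product of the weights of the $k$-blocks whose boundary lies in $S$. No $k$-block involves $D_k$. If $P_y$ belongs to a block, then $y$ lies in $An$ of its boundary, as one sees by following a directed path from $y$ up to its first vertex in $K_k$.

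The circuit stores $M=U_u$ for an initial term, and $M=Z_l[T]\,V$ for a term of scope $T$ created at stage $l$.

**Claim.** *If a term is active at stage $k$, then $Z_k[S_k]\,E[V\mid K_k]$ depends only on $S_k$, and is obtained from $M$ and the tables by sums and products. The same holds for a final term, with $k=0$ and $S_0=\emptyset$.*

Let $A=An(T\cup K_k)$. Summing out the variables outside $A$ gives
$$\Pr(K_k)\,E[V\mid K_k]=\sum_{A-K_k}V\prod_{y\in A\cap C}P_y.\tag{3}$$
The right side factors over the $k$-linked components of its functions. Each $y\in A-An(K_k)$ has a directed path to $T$ avoiding $K_k$, so $P_y$ is in the component of $V$. Hence all the other components are $k$-blocks.

Suppose that $x\in K_k-T$ occurs in the component of $V$. Then the moral graph of $A$ has a path from $x$ to $T-K_k$ avoiding $K_k-\{x\}$. Separation in this moral graph is equivalent to d-separation [Lauritzen *et al.*, 1990], so there is a d-connecting path from $x$ to $T-K_k$ given $K_k-\{x\}$. At each collider outside $K_k$, insert a detour down to a first descendant in $K_k$ and back. This gives a $k$-active walk, so $x\in\partial_kT$.

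It follows that each $k$-block whose boundary is not inside $S_k$ is a component on its own. Cancel the weights of these blocks on both sides of (3). The left side becomes $Z_k[S_k]\,E[V\mid K_k]$, and the right side depends only on $S_k$. For an initial term, this proves the claim.

For a term created at stage $l$, consider an $l$-block with boundary inside $T$. Its tables occur in (3), and they have not been cancelled. Indeed, either its boundary meets $T-K_k$ and it lies in the component of $V$, or it is a $k$-block with boundary inside $T\cap K_k\subseteq S_k$. Its variables outside $K_l$ occur in no other factor, because $A\subseteq An(K_l)$ and $T\subseteq K_l$. Summing out these variables first replaces $V$ and all such blocks by $M$. The claim follows.

Since $Z_k[S_k]=Z_k[S_k-\{D_k\}]$ is positive and independent of $D_k$, the message of the new term is $\max_{D_k}\sum Z_k[S_k]\,E[V'\mid K_k]$. It takes fewer than $d^{|S_k|}$ max gates. The case $k=0$ of the claim gives the output. ∎

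### A.3 PROOF OF PROPOSITION 3

Using $\max(v,w)=w+(v-w)^+$, write a circuit with $m$ max gates as
$$y_j=\tau_j(\theta,y_1,\dots,y_{j-1})^+\quad(j\in[m]),\qquad F=\tau_0(\theta,y_1,\dots,y_m),$$
with smooth $\tau_j$. For $\sigma\in\{0,1\}^m$, define smooth functions on the whole parameter space by
$$t_j^\sigma=\tau_j(\theta,y_1^\sigma,\dots,y_{j-1}^\sigma),\qquad y_j^\sigma=\sigma_jt_j^\sigma,\qquad F^\sigma=\tau_0(\theta,y_1^\sigma,\dots,y_m^\sigma).$$
Let $C_\sigma$ be the closed set on which $t_j^\sigma\ge0$ whenever $\sigma_j=1$ and $t_j^\sigma\le0$ whenever $\sigma_j=0$. These sets cover the space. On $C_\sigma$, the functions above are the values actually taken in the circuit.

**Step 1.** *If $p\in C_\sigma\cap C_{\sigma'}$, then $F^{\sigma'}-F^\sigma$ lies in the ideal $J$ of $C^\infty(\mathbb R^{2ne})$ generated by the $t_j^\sigma$ that vanish at $p$.*

For smooth $\tau$, Hadamard's lemma writes $\tau(\theta,y')-\tau(\theta,y)$ as a combination of the $y'_i-y_i$ with smooth coefficients. Assume that $y_i^{\sigma'}\equiv y_i^\sigma$ modulo $J$ for all $i<j$. Then $t_j^{\sigma'}\equiv t_j^\sigma$. If $t_j^\sigma(p)=0$, both $y_j^{\sigma'}$ and $y_j^\sigma$ lie in $J$. Otherwise $t_j^{\sigma'}(p)=t_j^\sigma(p)\neq0$, so $\sigma'_j=\sigma_j$. In both cases $y_j^{\sigma'}\equiv y_j^\sigma$. One more use of the lemma gives $F^{\sigma'}\equiv F^\sigma$.

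**Step 2.** *If $f$ is a piece of $F$ at $p$, there is a $\sigma'$ such that $p\in C_{\sigma'}$ and all derivatives of $F^{\sigma'}-f$ vanish at $p$.*

Every ball around $p$ contains a nonempty open set on which $F=f$. This set is covered by finitely many closed sets $C_{\sigma'}$, so one of them contains a nonempty open subset of it. Some $\sigma'$ serves for arbitrarily small balls, and the statement follows by continuity.

**Step 3.** For smooth $t$, let $L(t)\in\mathbb R^{[e]^n}$ list the coefficients of the monomials $b^s$ in the Taylor series of $t$ at the origin. Call $t$ *null* if each homogeneous part of degree at most $n$ of this series vanishes on $X$.

*If $t$ is null and $h$ is smooth, then $L(ht)=h(0)L(t)$.*

It suffices to show that each proper divisor $b^\omega$ of a monomial $b^s$ has coefficient zero in $t$. Parametrize $X$ by $b$ and $r_1,\dots,r_{n-1}$, which range over an open set. A monomial $\prod a_{ij}^{\alpha_{ij}}b_{ij}^{\beta_{ij}}$ becomes the Laurent monomial
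$$\prod_{i,j}b_{ij}^{\alpha_{ij}+\beta_{ij}}\ \prod_{i<n}r_i^{|\alpha_i|-|\alpha_n|},\qquad\text{where }|\alpha_i|=\sum_j\alpha_{ij}.$$
This equals $b^\omega$ only if $\alpha+\beta=\omega$ and all the $|\alpha_i|$ are equal. Since $b^\omega$ omits some index $i$, this forces $\alpha=0$. No other monomial can thus cancel $b^\omega$ on $X$, and its coefficient is zero.

**Step 4.** Consider the finitely many homogeneous parts of degree at most $n$ of all the $t_j^\sigma$. Those that do not vanish on $X$ are nonzero Laurent polynomials in the parameters of $X$. They are therefore all nonzero at some $p_0\in X$. Take $p=\varepsilon p_0\in X$, with $\varepsilon>0$ so small that:

1. the members of $\mathcal F$ are pieces at $p$;
2. every $t_j^\sigma$ which is not null is nonzero at $p$;
3. for all $\sigma$ and all $f\in\mathcal F$, each derivative of order $n$ of $F^\sigma-f$ which is nonzero at the origin is nonzero at $p$.

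Condition 2 holds for small $\varepsilon$ by Taylor's formula, and condition 3 by continuity.

Fix $\sigma$ with $p\in C_\sigma$, and let $E$ be the span of $L(t_1^\sigma),\dots,L(t_m^\sigma)$. By condition 2, the generators of $J$ are null, so $L(J)\subseteq E$ by Step 3. For $f\in\mathcal F$, Step 2 and condition 3 give $L(f)=L(F^{\sigma'})$ for some $\sigma'$ with $p\in C_{\sigma'}$. By Step 1, $L(f)\in L(F^\sigma)+E$.

Hence $L$ maps differences of members of $\mathcal F$ into $E$, and $L(g_s)\in E$ for all $s$. But the vectors $-L(g_s)$ are the standard basis of $\mathbb R^{[e]^n}$. Therefore $m\ge\dim E=e^n$. ∎

### A.4 PROOF OF PROPOSITION 4

Let $W=\Lambda(\phi_1(x_1),\dots)$ be the form, and let $B$ bound $|\Lambda|$ on the unit cube. For each $i$ with $x_i\notin R$, add a bit $\beta_i$ to $D_k$.

Put on $T_0^{(k)}$ the form obtained from $W$ by substituting $\beta_i$ for each such $\phi_i(x_i)$. For each such $i$, choose an active scope $T$ with $x_i\in T^{(k)}$, and add to the utility on $T^{(k)}$ the penalty
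$$-2B\big(\beta_i+\phi_i(x_i)-2\beta_i\phi_i(x_i)\big).$$
Since $D_k$ belongs to every $T^{(k)}$, these are forms of the required kinds.

Their sum equals $W$ if $\beta_i=\phi_i(x_i)$ for all $i$, and is at most $-B\le W$ otherwise. All the variables involved are in $K_k$. Maximizing over the new bits in Equation 1 thus restores the original expression. ∎

### A.5 PROOF OF PROPOSITION 5

Let $W=\Lambda(\phi_1(x_1),\dots)$. The arguments with $x_i\notin\partial_kT$ have $x_i\in T\cap K_k$ and are kept as they are. For each other argument, fix a shortest $k$-active walk $x_i=v_0,\dots,v_r$ ending in $T$.

The vertices $v_1,\dots,v_r$ are chance variables. Indeed, those in $K_k$ are colliders, and so have parents. The others lie in $An(T\cup K_k)-K_k$, which contains no decision.

**Tags along one walk.** Add a virtual arc into $v_0$ and a virtual arc out of $v_r$. Each position is now a chain, a fork or a collider. Every arc carries an element of $\mathbb Z_3$, as follows.

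- The first virtual arc carries a coin $\xi_i\in\{0,1\}$, equal to $1$ with probability $\frac14+\frac12\phi_i(x_i)$.
- A chain passes on the value that it receives.
- A fork draws a uniform value and sends it along both arcs.
- A collider records its left incoming value minus its right incoming value.

Each position stores its value in a new component of its variable, called a *tag*. The only exception is $v_0$ when it is a chain. In that case it has no tag, and the coin is tossed inside the table of its child $v_1$. If $v_0$ is a collider, it is a chance variable and the coin is tossed inside its own table. All draws are independent, and the resulting tables respect $G$ and are polynomial in $\theta$.

Along the walk, colliders and forks alternate, starting with a collider and ending with a fork. Let $w_1,\dots,w_j$ be the values of the forks ($j\ge0$), and let $w_0=\xi_i$. The collider tags are $w_0-w_1,\dots,w_{j-1}-w_j$, and the tag at $v_r$ is $\eta_i=w_j$. If $\sigma_i$ denotes the sum of the collider tags, then
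$$\xi_i=\eta_i+\sigma_i\quad\text{in }\mathbb Z_3.$$

The tags stored in $K_k$ are exactly the collider tags. Given the coins, they are a bijective function of the fork values. Hence, for any fixed actions, they are jointly uniform and independent of the coins and of all the old components.

**The new utility.** For each walk, add a component $\alpha_i\in\mathbb Z_3$ to $D_k$. If $D_k\notin T$, copy these components along a directed path from $D_k$ to $T$. This path has no other vertex in $K_k$.

Let $B$ bound $|\Lambda|$ when all its arguments lie in $[-\frac12,\frac32]$. Let $\zeta_i\in\{0,1,2\}$ be the residue of $\eta_i+\alpha_i$. If some $\zeta_i$ equals $2$, put $W'=-7B$. Otherwise, let $W'$ be $W$ with each converted argument replaced by $2\zeta_i-\frac12$. Expanding over the indicators of the values of the $\eta_i$ and $\alpha_i$ shows that $W'$ is a $(6m,R-\partial_kT)$-form on $T$.

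**The value is preserved.** Condition on all components of the variables of $K_k$. The coins remain independent, with their original probabilities.

If $\alpha_i=\sigma_i$ for all $i$, then $\zeta_i=\xi_i$. Since $E[2\xi_i-\frac12]=\phi_i(x_i)$ and $\Lambda$ is affine in each argument, the expectation of $W'$ is $W$.

If some $\alpha_i\ne\sigma_i$, one of the two values of $\xi_i$ gives $\zeta_i=2$, and this has probability at least $\frac14$. The expectation of $W'$ is then at most $\frac34B-\frac74B=-B\le W$.

The conditional expectations of the other utilities are unchanged, and the later decisions offer no choice. So in Equation 1, summing out the variables outside $K_k$ and maximizing over the $\alpha_i$ gives the old expression multiplied by $3^{-h}$, where $h$ is the number of collider tags. The remaining sums over these tags cancel this factor. The number of new components is bounded in terms of $G$ and $m$. ∎

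### A.6 PROOF OF THEOREM 1

The upper bound is Proposition 2. For the lower bound, choose $u$ and $k_0$ such that $R^*=R_{k_0}(u)$ has $n=\lambda(G)\ge1$ elements, and fix $e\ge1$.

Give the variables of $R^*$ the domain $[e]$, and all other variables a one-element domain. Add a bit $\beta$ to $D_{k_0}$. Make the chance variables uniform and independent. Take as the only utility $\beta\,g_s$, where $s$ is the assignment of $R^*$. This is a $(2n+1,R^*)$-form on $S_{k_0}$, and the family stops at $k_0$. Maximizing over $\beta$ gives $g_s^+$, so the MEU $F(\theta)$ satisfies (2) with $c=e^{-|R^*\cap C|}$.

Now undo the stages $k=k_0,k_0+1,\dots,q$. We maintain the following invariant. After stage $k$ has been undone, the family stops at $k$ and has value $F$. It has one form on the scope of each term present at the start of stage $k$. The set $R$ of this form is the current core of $u$ if the term contains $u$, and is empty otherwise. Terms not yet used carry the zero form.

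To undo a stage with active terms, apply Proposition 4 to the form of the merged term, and then Proposition 5 to each resulting form. If the term containing $u$ is active, it is taken as $T_0$. This is allowed because $R_k(u)\subseteq T_0^{(k)}$. The invariant is kept because $R_k(u)-\partial_kT_0$ is contained in the core of $u$ at the start of stage $k$.

At the end, the utilities have the scopes prescribed by $G$, and all domains have size at most $c_Ge$, with $c_G$ independent of $e$. Take $e=\lfloor d/c_G\rfloor$. Pad each domain to size $d$ with copies of an existing value, giving the copies probability zero in the case of a chance variable.

All table entries are polynomials in $\theta$. Substituting them into a circuit for $G$ gives a division-free circuit, with the same max gates, which computes $F$ on $(0,1)^{2ne}$. Proposition 3 gives $\mu(G,d)\ge e^n$. ∎

### A.7 PROOF OF THEOREM 2

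**(a)** Equation 1 uses $d^n$ max gates. For the lower bound, let $e=d-1$ and number the outcomes $0,\dots,e$. Let $\Omega$ be the open set on which all coordinates of $\theta$ lie in $(0,\frac1{2e})$ and all $|a_{ij}/b_{ij}-1|<\frac1{2n}$. Make $H$ uniform, and for $j\in[e]$ put
$$P(O_i=j\mid H=1)=2a_{ij},\qquad P(O_i=j\mid H=0)=b_{ij}.$$
Outcome $0$ takes the remaining mass. Let $U(H,0)=0$, $U(1,1)=2^{1-n}$ and $U(0,1)=-2$.

An outcome vector $o$ contributes $\big(2^{-n}P(o\mid1)-P(o\mid0)\big)^+$, which is $g_o^+$ if $o\in[e]^n$. Outcome $0$ has likelihood ratio at most $1$, since $2a_{ij}>b_{ij}$. So if $o$ contains a zero, then
$$2^{-n}P(o\mid1)/P(o\mid0)\le\tfrac12\big(1+\tfrac1{2n}\big)^n<1,$$
and $o$ contributes nothing. Thus $\mathrm{MEU}=\sum_sg_s^+$ on $\Omega$, and (2) holds.

**(b)** For any instance, the MEU is $E[U(H,0)]+\sum_o\big(\alpha P(o\mid1)-\beta P(o\mid0)\big)^+$, where $\alpha$ and $\beta$ take $O(1)$ operations to compute. For $x,y\ge0$,
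$$(\alpha x-\beta y)^+=(\alpha^+x-\beta^+y)^++\big((-\beta)^+y-(-\alpha)^+x\big)^+,$$
so it suffices to treat $\alpha,\beta\ge0$.

Split $o$ into halves $o',o''$, and form the two lists of vectors
$$v=\big(\alpha P(o'\mid1),\ \beta P(o'\mid0)\big),\qquad w=\big(P(o''\mid0),\ P(o''\mid1)\big).$$
They have at most $M=d^{\lceil n/2\rceil}$ members each and take $O(M)$ products to build. We need $\sum_{v,w}\det(v,w)^+$.

Give a vector $(x,y)$ the key $y/(x+y)$. For nonzero vectors, $\det(v,w)$ has the sign of $\mathrm{key}(w)-\mathrm{key}(v)$. Sort the records $(\mathrm{key}(v),v,0)$ and $(\mathrm{key}(w),0,w)$ together, with a sorting network of $O(M\log^2M)$ comparators [Batcher, 1968]. A comparator costs $O(1)$ gates, since $t^+/t^+$ is the indicator of $t>0$.

If the sorted records carry $(v_i,w_i)$, the required sum is $\sum_j\det\big(\sum_{i<j}v_i,\ w_j\big)$. Equal keys and zero vectors give zero determinants, so their order is irrelevant. Prefix sums finish the computation in $O(M)$ gates.

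**(c)** Take the instances of (a) with $e=2$. Put
$$\gamma_i=\frac{a_{i2}b_{i1}}{a_{i1}b_{i2}},\qquad\Gamma_k=\gamma_1\cdots\gamma_k,\qquad\Gamma_0=1.$$
Let $\Pi\subseteq\Omega$ be the open set on which $\gamma_k>\Gamma_{k-1}^2$ for all $k\in[n]$.

*Lower bound.* Let $p\in X\cap\Omega$, and let $\tau\in\frac12+\mathbb Z$. Multiply each $a_{i2}$ by $\exp(3^i\varepsilon)$, and then $a_{11}$ and $a_{12}$ by $\exp(-\tau\varepsilon)$. For small $\varepsilon>0$ the new point is in $\Pi$, and $g_s$ has the sign of $\nu(s)-\tau$, where $\nu(s)=\sum_{i:s_i=2}3^i$. Hence the finitely many polynomials $\sum_{\nu(s)>\tau}g_s$ are pieces at $p$ of any circuit correct on $\Pi$. The integers $\nu(s)$ are distinct, so each $g_s$ is a difference of two of these polynomials. Proposition 3 gives the bound $2^n$.

*Upper bound.* Write $\gamma^s=\prod_{i:s_i=2}\gamma_i$ and $z=\prod_ib_{i1}/a_{i1}$, and let
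$$\Phi_k(y)=\sum_{s\in[2]^k}b^s(\gamma^s-y)^+.$$
Then $\mathrm{MEU}=\Phi_n(z)/z$, $\Phi_0(y)=(1-y)^+$, and
$$\Phi_k(y)=b_{k1}\Phi_{k-1}(y)+b_{k2}\gamma_k\Phi_{k-1}(y/\gamma_k).\tag{4}$$
We replace the two recursive calls by one. Put
$$A_k=\prod_{i\le k}(b_{i1}+b_{i2}\gamma_i),\qquad B_k=\prod_{i\le k}(b_{i1}+b_{i2}),\qquad E_k(y)=\Phi_k(y)-(A_k-B_ky)^+.$$
The function $E_k$ is nonnegative and $B_k$-Lipschitz, and it vanishes outside $(1,\Gamma_k)$. Hence
$$0\le E_k(y)\le\psi_k(y):=B_k\big(\min(y-1,\Gamma_k-y)\big)^+.$$

Given $y>0$, let $y'=\max\big(y/\gamma_k,\ \min(y,\gamma_k/y)\big)>0$. If $y\in[1,\Gamma_{k-1}]$, then $y^2<\gamma_k$ and $y'=y$. If $y/\gamma_k\in[1,\Gamma_{k-1}]$, then $\gamma_k/y\le1$ and $y'=y/\gamma_k$. Since $\psi_{k-1}$ vanishes outside this interval,
$$E_{k-1}(x)=\min\big(E_{k-1}(y'),\ \psi_{k-1}(x)\big)\qquad\text{for both }x=y\text{ and }x=y/\gamma_k.$$
By (4), $\Phi_k(y)$ is obtained from the single value $\Phi_{k-1}(y')$ with $O(1)$ gates. The numbers $\gamma_k,\Gamma_k,A_k,B_k$ and $z$ take $O(n)$ gates altogether, and every divisor is positive. ∎

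## References

[Batcher, 1968] K. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*.

[Bhattacharjya and Shachter, 2007] D. Bhattacharjya and R. Shachter. Evaluating influence diagrams with decision circuits. *UAI*.

[Chan and Darwiche, 2003] H. Chan and A. Darwiche. Reasoning about Bayesian network classifiers. *UAI*.

[Fomin *et al.*, 2016] S. Fomin, D. Grigoriev, and G. Koshevoy. Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics*, 16.

[Grigoriev, 2000] D. Grigoriev. Topological complexity of the range searching. *Journal of Complexity*, 16.

[Hertrich and Stargalla, 2026] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

[Horowitz and Sahni, 1974] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21.

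[Jensen *et al.*, 1994] F. Jensen, F. V. Jensen, and S. Dittmer. From influence diagrams to junction trees. *UAI*.

[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29.

[Kwisthout *et al.*, 2010] J. Kwisthout, H. Bodlaender, and L. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. *ECAI*.

[Lai *et al.*, 2026] Z. Lai, L.-H. Lim, and J. Ren. Pierce-Birkhoff conjecture is false. arXiv:2609.10420.

[Lauritzen *et al.*, 1990] S. Lauritzen, A. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20.

[Lauritzen and Nilsson, 2001] S. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47.

[Lee *et al.*, 2021] J. Lee, R. Marinescu, and R. Dechter. Submodel decomposition bounds for influence diagrams. *AAAI*.

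[Madden, 1989] J. Madden. Pierce-Birkhoff rings. *Archiv der Mathematik*, 53.

[Nielsen and Jensen, 1999] T. Nielsen and F. V. Jensen. Welldefined decision scenarios. *UAI*.

[Park and Darwiche, 2004] J. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 21.

[Pollack and Roy, 1993] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 40.

[Pralet *et al.*, 2006] C. Pralet, T. Schiex, and G. Verfaillie. From influence diagrams to multi-operator cluster DAGs. *UAI*. arXiv:1206.6844.

[Shenoy, 1992] P. Shenoy. Valuation-based systems for Bayesian decision analysis. *Operations Research*, 40.

[Strassen, 1973] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264.

[Sturmfels, 1996] B. Sturmfels. *Gröbner Bases and Convex Polytopes*. AMS.

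[van Merwijk *et al.*, 2022] C. van Merwijk, R. Carey, and T. Everitt. A complete criterion for value of information in soluble influence diagrams. *AAAI*.

[VEF, 2026] Virtual extended formulations from efficient optimization. arXiv:2612.21167.
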